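# Tight Frames of Ridgelets

Claude

*Autonomous unpublished manuscript*

Candès proved that a discrete family of ridgelets, generated by one oscillating activation function, is a frame for $L^2$ of a cube in $\mathbf R^n$. His frame bounds are not explicit, and reconstruction requires inverting the frame operator. The tight ridgelet systems constructed since then no longer consist of ridge functions. In this paper we obtain an exact discrete Parseval relation for true ridge functions with a single activation. We show that

- for every $p>0$ there is a Schwartz activation whose ridgelet frame, after an arbitrarily small change of amplitudes, is completed to a tight frame by neurons with the same activation whose norms are arbitrarily small in $\ell^p$;
- some completion is necessary, and for a band-pass activation its amplitudes cannot decay faster than every power.

The construction rests on activations that satisfy two Calderón identities at once.

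## 1. INTRODUCTION

Let $n\ge2$ and $Q=[-1,1]^n$, and fix $a>1$ and $b>0$. Given a real activation function $\psi$, we consider the neurons

$$\psi_{w,k}(x)=\psi(\langle w,x\rangle-kb),\qquad w\in\mathbf R^n,\ k\in\mathbf Z.$$

The discrete ridgelets of Candès [4] are

$$\psi_\gamma=a^{j/2}\psi_{a^ju,k},\qquad \gamma\in\Gamma_d=\{(j,u,k):j\ge j_0,\ u\in\Sigma_j,\ k\in\mathbf Z\},$$

where $\Sigma_j$ is an equidistributed net of the unit sphere with mesh proportional to $a^{-(j-j_0)}$. Candès calls $\psi$ *frameable* if $\hat\psi$ decays suitably at zero and at infinity and

$$\inf_{1\le|t|\le a}\ \sum_{j\ge0}|\hat\psi(a^{-j}t)|^2|a^{-j}t|^{1-n}>0.\tag{1}$$

His main result [4, Theorem 4] states that for frameable $\psi$ and small $b$ there are $A,B>0$ with

$$A\|f\|_2^2\le\sum_{\gamma\in\Gamma_d}|\langle f,\psi_\gamma\rangle|^2\le B\|f\|_2^2,\qquad f\in L^2(Q).\tag{2}$$

This yields two expansions of $f$. One has explicit coefficients, but its terms are dual elements, which are not neurons. The other is a sum of neurons, but its coefficients come from a Neumann series whose speed depends on $B/A$. Tighter bounds are left as a problem in [4, Section 4.1]. Here we ask whether the two bounds can be made equal, so that the two expansions coincide.

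### 1.1. A Discrete Parseval Relation

For arbitrarily large $\lambda$ we introduce a class of activations, called *balanced of order $\lambda$*. For these we prove (Theorem 1) that

$$\sum_{\gamma\in\Gamma_d}\alpha_j^2|\langle f,\psi_\gamma\rangle|^2+\sum_{w\in\delta\mathbf Z^n}\sum_{k\in\mathbf Z}\beta_w^2|\langle f,\psi_{w,k}\rangle|^2=A\|f\|_2^2,\qquad f\in L^2(Q).\tag{3}$$

The constant $A$ is explicit. For any prescribed $\varepsilon>0$ one can have

$$|\alpha_j-1|\le\varepsilon,\qquad \beta_w^2\le\varepsilon(1+|w|)^{-\lambda}.$$

We call the second family in (3) the *correction*.

### 1.2. Obstructions

Theorem 2 explains the form of (3). For small $b$, no admissible Schwartz activation gives $A=B$ in (2), whatever directions and amplitudes are used. For band-pass activations, finitely many band-limited coarse-scale families do not help, and neither does a correction whose amplitudes decay faster than every power. Thus every polynomial rate is attained by some band-pass activation, and no band-pass activation attains them all with one correction.

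### 1.3. Applications

Relation (3) is equivalent to the expansion

$$f=\frac1A\sum_\gamma\alpha_j^2\langle f,\psi_\gamma\rangle\psi_\gamma+\frac1A\sum_{w,k}\beta_w^2\langle f,\psi_{w,k}\rangle\psi_{w,k},\tag{4}$$

which converges unconditionally in $L^2(Q)$. Each partial sum is a neural network whose output weights are known multiples of inner products with its own neurons. The correction is too small to affect sparsity. Estimates for the ridgelet coefficients therefore give rates for the networks obtained by thresholding (4); see Corollary 1.

### 1.4. Innovations

Exact Parseval relations were previously obtained by relaxing one feature of the problem.

- Donoho [7, 8] and Grohs [11] construct orthonormal bases and tight frames of $L^2(\mathbf R^n)$ whose elements are not ridge functions.
- Grafakos and Sansing [10] and Christensen, Forster and Massopust [5] keep ridge functions but integrate over all directions. The fully discrete theorem of [5] is deduced from (2).
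- Logan and Shepp [14] and Petrushev [17] give exact ridge expansions on the ball, using a different polynomial profile in each degree.
- Periodic activations give the Fourier basis and the Riesz bases of [18], whose optimal bounds are computed in [1]. These neurons are not localized near hyperplanes.

To our knowledge, no tight frame of localized ridge functions built on the ridgelet grid was known, and neither were the obstructions above.

Several of our tools are borrowed. Lemma 1 is the "painless" argument of [6]. Tight frames are obtained from spherical cubature in [16], and positive quadratures are obtained by perturbing a sampling formula in [15].

The difficulty specific to ridgelets is that the functions to be integrated over the sphere are not polynomials, so cubature always leaves an error. This error has no sign, whereas additional neurons can only add energy. The new ingredient is a second Calderón identity. It lets us move a small, polynomially decaying share of the energy from the spheres $|w|=a^j$ to a positive density on all of $\mathbf R^n$, without changing the total. That density then absorbs every error.

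## 2. THE RIDGELET TRANSFORM AT DISCRETE SCALES

We write $\hat f(\xi)=\int e^{-i\langle x,\xi\rangle}f(x)\,dx$ and call the support of $\hat f$ the *spectrum* of $f$. The open ball of radius $r$ about the origin is $B_r$. The sphere $\mathbf S^{n-1}$ has area $\sigma_n$ and uniform probability measure $du$. Activations are real and not identically zero. We put

$$g=|\hat\psi|^2,\qquad G(t)=t^{1-n}g(t)\quad(t>0),\qquad TF(w)=\int_{\mathbf R}g(t)F(tw)\,dt.$$

As in [4], $\psi$ is *admissible* if $K_\psi=\int g(t)|t|^{-n}dt<\infty$.

**LEMMA 1.** *Suppose $\hat\psi$ is bounded and vanishes outside $[-\pi/b,\pi/b]$. For $f\in L^2(Q)$ let $H_f=T(|\hat f|^2)$. Then, for every $w\in\mathbf R^n$,*

$$\sum_{k\in\mathbf Z}|\langle f,\psi_{w,k}\rangle|^2=\frac{H_f(w)}{2\pi b}.$$

*Proof.* We have $\langle f,\psi_{w,k}\rangle=\frac1{2\pi}\int\overline{\hat\psi(t)}\hat f(tw)e^{ikbt}dt$. Apply Parseval's identity for Fourier series on $[-\pi/b,\pi/b]$. ∎

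**DEFINITION 1.** An activation is *band-pass* if $\hat\psi$ is smooth with compact support in $[-\pi/b,\pi/b]\setminus\{0\}$. Let $\lambda>n$ be a noninteger. A band-pass activation is *balanced of order $\lambda$* if, both for $s=0$ and for $s=\lambda$, the sum

$$\sum_{j\in\mathbf Z}(a^jt)^sG(a^jt)\tag{5}$$

is independent of $t>0$.

The case $s=0$ is the usual discrete Calderón condition. Both conditions can be met by smoothing an exponential B-spline.

**PROPOSITION 1.** *For all $a,b,\lambda$ as above, there is a frameable Schwartz activation that is balanced of order $\lambda$.*

*Proof.* Let $\ell=\log a$, and let $\Theta_0(y)=\exp(-1/(1-y^2))$ for $|y|<1$ and $\Theta_0(y)=0$ otherwise. Set

$$\Theta=\Theta_0*1_{[0,\ell]}*\big(e^{-\lambda y}1_{[0,\ell]}\big),\qquad \hat\psi(t)=|t|^{(n-1)/2}\,\Theta(y_0+\log|t|)^{1/2}.$$

Take $y_0$ so large that $\hat\psi$ vanishes for $|t|\ge\min(1,\pi/b)$. Each of $\Theta$ and $e^{\lambda y}\Theta$ has $1_{[0,\ell]}$ as a convolution factor, so each has constant $\ell$-periodization. This makes (5) constant for both values of $s$. It also gives (1), because the terms omitted there are zero.

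It remains to check that $\Theta^{1/2}$ is smooth. For every $m$ and every $c\in(0,1)$ we have $|\Theta_0^{(m)}|\le C_{m,c}\Theta_0^c$. Hölder's inequality transfers these bounds to $\Theta$. On the interval where $\Theta>0$, the $m$th derivative of $\Theta^{1/2}$ is a combination of products $\Theta^{1/2-i}\Theta^{(m_1)}\cdots\Theta^{(m_i)}$ with $i\le m$. Taking $c$ close to $1$, we see that it is $O(\Theta^{1/4})$. Hence all derivatives tend to zero at the endpoints. ∎

Define a measure $\omega=\sum_{j\in\mathbf Z}\omega_j$, carried by the spheres $|w|=a^j$, by

$$\omega_j(H)=\sigma_n(\log a)\,a^{jn}\int H(a^ju)\,du.$$

**PROPOSITION 2.** *Let $\psi$ be balanced of order $\lambda$, let $s\in\{0,\lambda\}$, and put $K_s=\int g(t)|t|^{s-n}dt$. If $F$ is continuous and $\int|F(\xi)||\xi|^{-s}d\xi<\infty$, then*

$$\int TF(w)|w|^{-s}d\omega(w)=\int TF(w)|w|^{-s}dw=K_s\int F(\xi)|\xi|^{-s}d\xi,$$

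*and the integrals converge absolutely.*

*Proof.* We may assume $F\ge0$. The second equality follows from the substitution $\xi=tw$. Substituting $r=ta^j$ in the first integral gives

$$2\sigma_n\log a\int_0^\infty\Big(\int F(ru)\,du\Big)r^{n-1-s}\sum_j(ra^{-j})^sG(ra^{-j})\,dr.$$

Integrating (5) against $dt/t$ over $[1,a]$ shows that its constant value is $K_s/(2\log a)$. ∎

In particular,

$$\sum_{j\in\mathbf Z}\omega_j(H_f)=(2\pi)^nK_\psi\|f\|_2^2.\tag{6}$$

## 3. THE DISCRETE TRANSFORM: TIGHT FRAMES

### 3.1. Discretization of the Sphere

A finite subset of $\mathbf S^{n-1}$ is a *$t$-design* if averaging over it integrates all polynomials of degree at most $t$ exactly. We use the following theorem of Bondarenko, Radchenko and Viazovska [3, Theorem 1]. There are $C_n,c_n>0$ such that, for all integers $t\ge1$ and $M>C_nt^{n-1}$, some $t$-design has exactly $M$ points, at mutual distances at least $c_nM^{-1/(n-1)}$. For $n=2$ one takes regular polygons.

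Given integers $N>C_n$ and $j_0$, put

$$N_j=\lceil Na^{(j-j_0)(n-1)}\rceil,\qquad j\ge j_0.$$

Let $t_j$ be the largest integer with $N_j>C_nt_j^{n-1}$, and let $\Sigma_j$ be a separated $t_j$-design with $N_j$ points. Then

$$t_j+1\ge La^{j-j_0},\qquad L=(N/C_n)^{1/(n-1)}.\tag{7}$$

A $t$-design has covering radius $O(1/t)$ [19]. The $\Sigma_j$ are therefore equidistributed nets of the kind used in [4], except that we are free to choose the coarsest scale and the initial mesh.

### 3.2. Main Result

**THEOREM 1 (Existence of Tight Frames).** *Let $\psi$ be balanced of order $\lambda$. There are constants $\delta,C,N_*>0$ and $j_*\le0$, depending only on $n,a,b,\lambda,\psi$, with the following property. For all integers $N\ge N_*$ and $j_0\le j_*$ there are positive numbers $\alpha_j$ and $\beta_w$ such that (3) holds with*

$$A=\frac{(2\pi)^{n-1}K_\psi\,N a^{-j_0(n-1)}}{b\,\sigma_n\log a},$$

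*and*

$$|\alpha_j^2-1|\le N_j^{-1}+Ca^{j_0n}\min(1,a^{-j\lambda}),\qquad \beta_w^2\le CNa^{j_0}(1+|w|)^{-\lambda}.\tag{8}$$

Choosing first $N$ large and then $j_0$ very negative gives the bounds stated in Section 1.1.

**COROLLARY 1.** *Let $p>2(n+1)/\lambda$ and $\varepsilon>0$. One can choose $N$ and $j_0$ so that the following hold.*

(i) *The correction satisfies $\sum_{w,k}\|\beta_w\psi_{w,k}\|_{L^\infty(Q)}^p<\varepsilon$.*

(ii) *The unmodified family $\{\psi_\gamma\}_{\gamma\in\Gamma_d}$ is a frame whose bounds have ratio less than $1+\varepsilon$.*

(iii) *Suppose $p<2$ and $(\langle f,\psi_\gamma\rangle)_\gamma$ belongs to weak $\ell^p$. Let $f_m$ be the network formed by the terms of (4) that correspond to the $m$ largest coefficients of $f$ in the tight frame. Then $\|f-f_m\|_{L^2(Q)}=O(m^{1/2-1/p})$.*

*Proof.* Since $\psi$ is a Schwartz function, $\sum_k\|\psi_{w,k}\|^p_{L^\infty(Q)}\le C_p(1+|w|)$. By (8), the sum in (i) is at most a constant times

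$$(Na^{j_0})^{p/2}\sum_{w\in\delta\mathbf Z^n}(1+|w|)^{1-\lambda p/2},$$

and this series converges. By Lemma 1 and $\lambda>n$, the correction contributes $O(a^{j_0n})A\|f\|_2^2$ to (3). Together with (8), this gives (ii). In (iii), the coefficients in the tight frame lie in weak $\ell^p$ by (i). The error is at most $A^{-1/2}$ times the $\ell^2$ norm of the discarded coefficients. ∎

To prove Theorem 1 we must replace the left side of (6) by a positive combination of values of $H_f$. We first prove a sampling lemma, then use the second Calderón identity, and finally estimate the errors.

### 3.3. A Sampling Lemma

Let $\rho(w)=\max(1,|w|)^{-\lambda}$ and $\|H\|_\rho=\int|H|\rho$. Note that

$$(1+|y|)^{-\lambda}\le\frac{\rho(w+y)}{\rho(w)}\le(1+|y|)^\lambda.\tag{9}$$

Fix a real even Schwartz function $\kappa$ with spectrum in $B_2$ and $\hat\kappa=1$ on $B_1$. For $\delta\in(0,1]$ put $\kappa_w(y)=\kappa((y-w)/\delta)$. Let $\mathcal B$ be the space of real, continuous, integrable functions with spectrum in $\bar B_{2/\delta}$, normed by $\|\cdot\|_\rho$.

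**LEMMA 2.** *There are $\delta,\eta>0$ such that every $H_f$ lies in $\mathcal B$ and the following holds. If $E$ is a real linear functional on $\mathcal B$ of norm at most $3\eta$, then the numbers $d_w=\int\kappa_w\rho+E(\kappa_w)$ satisfy*

$$\tfrac12\delta^n\rho(w)\le d_w\le\tfrac32\delta^n\rho(w),$$

*and, for all $f\in L^2(Q)$,*

$$\int H_f\rho+E(H_f)=\sum_{w\in\delta\mathbf Z^n}d_wH_f(w).$$

*Proof.* By (9), $\|\kappa_w\|_\rho\le C_0\delta^n\rho(w)$ with $C_0=\int|\kappa(y)|(1+|y|)^\lambda dy$. Since $\int\kappa=1$, we also have

$$\left|\frac{\int\kappa_w\rho}{\delta^n\rho(w)}-1\right|\le\int|\kappa(y)|\big((1+\delta|y|)^\lambda-1\big)dy.$$

Choose $\delta\le b/(2\pi\sqrt n)$ so small that the right side is at most $1/4$, and put $\eta=1/(12C_0)$. The bounds on $d_w$ follow.

The function $|\hat f|^2$ has spectrum in $Q-Q\subset\bar B_{2\sqrt n}$. Hence $H_f$, which is integrable by Proposition 2, has spectrum in $\bar B_{1/\delta}$. From $H_f=\delta^{-n}H_f*\kappa_0$ we see that $H_f$ is summable over $\delta\mathbf Z^n$. Poisson's formula then gives

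$$H_f=\sum_{w\in\delta\mathbf Z^n}H_f(w)\kappa_w,$$

since the translates of $\bar B_{1/\delta}$ by nonzero points of $(2\pi/\delta)\mathbf Z^n$ miss $B_{2/\delta}$. The series converges in $L^1$, hence in $\mathcal B$. Apply the functional $H\mapsto\int H\rho+E(H)$ to it. ∎

From now on $\delta$ and $\eta$ are fixed. Every $H\in\mathcal B$ equals $H*K$, where $K=(2/\delta)^n\kappa(2\,\cdot/\delta)$. By the Paley–Wiener theorem, $|K(\zeta)|\le C(1+|\zeta|)^{-\lambda}e^{4|\operatorname{Im}\zeta|/\delta}$ on $\mathbf C^n$. Moreover $1/\rho(y)\le(1+|\zeta|)^\lambda(1+|\zeta-y|)^\lambda$. Thus $H$ is entire and, with $\tau=5/\delta$,

$$|H(\zeta)|\le Ce^{\tau|\zeta|}\|H\|_\rho,\qquad\zeta\in\mathbf C^n.\tag{10}$$

### 3.4. Proof of the Main Result

The next lemma exchanges mass on the spheres for the density $\rho$.

**LEMMA 3.** *There are real numbers $m_j$, $j\in\mathbf Z$, and a real linear functional $E_1$ on $\mathcal B$ of norm at most $\eta$ such that*

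$$\int H_f\rho+\sum_{j\in\mathbf Z}m_j\omega_j(H_f)+E_1(H_f)=0,\qquad f\in L^2(Q).\tag{11}$$

*Here $m_j=-a^{-j\lambda}$ for $j\ge0$, and only finitely many $m_j$ with $j<0$ are nonzero.*

*Proof.* Let $q$ be the integer with $q<\lambda-n<q+1$. Let $PF$ denote the Taylor polynomial of $F$ of degree $q$ at the origin. For $F=|\hat f|^2$, the difference $F-PF$ is $O(|\xi|^{q+1})$ at zero and $O(|\xi|^q)$ at infinity. It is therefore integrable against $|\xi|^{-\lambda}$.

The operators $T$ and $P$ commute. Writing $d\Delta=dw-d\omega$, we obtain from Proposition 2 that

$$\int(H_f-PH_f)|w|^{-\lambda}d\Delta=0.$$

We rewrite this as

$$\int H_f\rho-\sum_{j\ge0}a^{-j\lambda}\omega_j(H_f)+U(H_f)=0,\tag{12}$$

where

$$U(H)=\int_{|w|<1}(H-PH)|w|^{-\lambda}d\Delta-\int_{|w|\ge1}PH\,|w|^{-\lambda}d\Delta-\int_{|w|<1}H\,dw.$$

The functional $U$ is defined on all smooth functions and is rotation invariant. By the choice of $q$, it satisfies $|U(H)|\le C\|H\|_{C^{q+1}(\bar B_1)}$.

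For $H\in\mathcal B$ define an entire function $\phi$ by $\phi(r^2)=\int H(ru)\,du$. Then $U(H)=U(\phi(|\cdot|^2))$, and (10) gives $|\phi(s)|\le C\|H\|_\rho$ for $|s|\le7$. Let $p_M$ be the polynomial of degree less than $M$ that interpolates $\phi$ at $a^{-2},\dots,a^{-2M}$. For $|s|\le2$, Hermite's formula gives

$$|\phi(s)-p_M(s)|=\left|\frac1{2\pi i}\oint_{|\zeta|=7}\prod_{l=1}^M\frac{s-a^{-2l}}{\zeta-a^{-2l}}\cdot\frac{\phi(\zeta)}{\zeta-s}\,d\zeta\right|\le C2^{-M}\|H\|_\rho.$$

By Cauchy's estimates, the functional $E_1(H)=U\big((\phi-p_M)(|\cdot|^2)\big)$ has norm $O(2^{-M})$. Fix $M$ so that this norm is at most $\eta$.

By Lagrange's formula, $U(p_M(|\cdot|^2))$ is a fixed real linear combination of the values $\phi(a^{2j})$, $-M\le j<0$. It thus has the form $\sum_{j=-M}^{-1}m_j\omega_j(H)$. Substitution in (12) gives (11). ∎

*Proof of Theorem 1. Step 1: the omitted scales.* By (10), for $j_0\le0$ the functional $\sum_{j<j_0}\omega_j$ has norm at most $C_1a^{j_0n}$ on $\mathcal B$. Put

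$$\theta=C_1a^{j_0n}/\eta,\qquad E_2=\theta^{-1}\sum_{j<j_0}\omega_j,$$

so that $\|E_2\|\le\eta$. Choose $j_*\le-M$ such that $\theta\sup_j|m_j|\le1/2$ whenever $j_0\le j_*$.

*Step 2: the cubature errors.* For $j\ge j_0$ let

$$\omega_j'(H)=\sigma_n(\log a)\frac{a^{jn}}{N_j}\sum_{u\in\Sigma_j}H(a^ju).$$

Expand $H\in\mathcal B$ into homogeneous polynomials $H^{[m]}$ of degree $m$. Cauchy's estimate for $z\mapsto H(zu)$ on the circle $|z|=2a^j$, together with (10), gives

$$|H^{[m]}(a^ju)|\le C2^{-m}e^{2\tau a^j}\|H\|_\rho.$$

The functionals $\omega_j$ and $\omega_j'$ agree on $H^{[m]}$ for $m\le t_j$. Hence $\|\omega_j-\omega_j'\|\le Ca^{jn}e^{2\tau a^j}2^{-t_j}$. Put

$$E_3=\theta^{-1}\sum_{j\ge j_0}(1+\theta m_j)(\omega_j-\omega_j').$$

Using (7) and $j_0\le0$, we find

$$\|E_3\|\le C\sum_{i\ge0}a^{in}\exp\big((2\tau-L\log2)a^i\big),$$

with $C$ independent of $N$ and $j_0$. Choose $N_*>C_n$ so that the right side is at most $\eta$ for $N\ge N_*$.

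*Step 3: absorption.* Add $\theta$ times (11) to (6), and apply Lemma 2 with $E=E_1+E_2+E_3$. This gives

$$\begin{aligned}(2\pi)^nK_\psi\|f\|_2^2&=\sum_{j\ge j_0}(1+\theta m_j)\omega_j'(H_f)+\theta\Big(\int H_f\rho+E(H_f)\Big)\\&=\sum_{j\ge j_0}(1+\theta m_j)\omega_j'(H_f)+\theta\sum_{w\in\delta\mathbf Z^n}d_wH_f(w).\end{aligned}$$

Multiply by $Z/(2\pi b)$, where $Z=Na^{-j_0(n-1)}/(\sigma_n\log a)$. By Lemma 1 the result is (3), with the stated $A$ and with

$$\alpha_j^2=(1+\theta m_j)\frac{Na^{(j-j_0)(n-1)}}{N_j},\qquad\beta_w^2=Z\theta d_w.$$

These numbers are positive and satisfy (8). ∎

### 3.5. Optimality

Let $\Lambda\subset\mathbf R^n$ have finitely many points in each ball, and let $c_w>0$ for $w\in\Lambda$. Consider the system

$$\{c_w^{1/2}\psi_{w,k}:w\in\Lambda,\ k\in\mathbf Z\}.\tag{13}$$

Call $w$ *regular* if $|w|$ is an integer power of $a$. The following theorem is proved in the Appendix.

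**THEOREM 2 (Obstructions to Tightness).**

(i) *Let $\psi$ be any admissible Schwartz function. Suppose that every $w\in\Lambda$ is regular with $|w|\ge a^{j_0}$, and that $b\le a^{j_0}(1-a^{-1})/2$. Then (13) is not a tight frame for $L^2(Q)$.*

(ii) *Let $\psi$ be band-pass. Suppose that the sum of $c_w(1+|w|)^m$ over the nonregular $w\in\Lambda$ is finite for every $m$. Then (13) is not a tight frame for $L^2(Q)$.*

(iii) *Let $\psi$ be band-pass and let every $w\in\Lambda$ be regular. Then (13) cannot be completed to a tight frame for $L^2(Q)$ by finitely many families $\{\varphi^{(i)}_{w_i,k}\}_{k\in\mathbf Z}$ whose activations $\varphi^{(i)}$ satisfy the hypothesis of Lemma 1.*

## 4. DISCUSSION

### 4.1. A Frame in Closed Form

If we allow two activations and replace the spheres by hyperplanes, the cubature becomes exact and no correction is needed. Equispaced slopes are familiar from digital ridgelet transforms [9], and the filter $|t|^{(n-1)/2}$ from [5, 8, 10].

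Let $\Phi$ be even, continuous and nonincreasing on $[0,\infty)$, with $\Phi(0)=1$ and $\Phi(t)=0$ for $|t|\ge\pi$. Define

$$\hat\varphi(t)=\Big|\frac t{2\pi}\Big|^{(n-1)/2}\Phi(2t)^{1/2},\qquad\hat\psi(t)=\Big|\frac t{2\pi}\Big|^{(n-1)/2}\big(\Phi(t)-\Phi(2t)\big)^{1/2}.$$

**PROPOSITION 3.** *Write $x=(x_1,x')$. The functions*

$$\varphi(x_1+\langle l,x'\rangle-k),\qquad 2^{j/2}\psi(2^jx_1+\langle l,x'\rangle-k),$$

*with $j\ge0$, $l\in\mathbf Z^{n-1}$ and $k\in\mathbf Z$, form a tight frame for $L^2(Q)$ with bound $1$.*

*Proof.* For $0<|t|\le\pi$, Parseval's identity on a cube of side $2\pi/|t|\ge2$ gives

$$\sum_l|\hat f(\xi_1,tl)|^2=|t|^{1-n}\int|\hat f(\xi_1,\xi')|^2d\xi'.$$

By Lemma 1 with $b=1$, the squared coefficients at level $j$ therefore sum to

$$(2\pi)^{-n}\int\big(\Phi(2^{-j}\xi_1)-\Phi(2^{1-j}\xi_1)\big)|\hat f(\xi)|^2d\xi.$$

The family generated by $\varphi$ gives the same integral with multiplier $\Phi(2\xi_1)$. The multipliers add up to $1$. ∎

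This system has infinitely many directions at each level. It has of the order of $R^{n-1}\log R$ weight vectors in $B_R$, against $R^{n-1}$ for $\Gamma_d$.

### 4.2. Limitations

Theorem 1 concerns a narrower class of activations than (2). In particular, it does not cover derivatives of the sigmoid, for which we have only the negative result of Theorem 2(i).

The correction is negligible in size but not in number, since it uses a full lattice of weight vectors. We do not know whether some localized activation generates a tight frame of the form (13) with $O(R^{n-1})$ weight vectors in $B_R$.

## APPENDIX

We write $\tilde v(\zeta)=\int_0^\infty v(r)r^{\zeta-1}dr$ for the Mellin transform. The following lemma is a version of Henry's theorem on small solutions of delay equations [12].

**LEMMA 4.** *Let $\psi$ be band-pass, and let $\phi$ be a smooth even function on $\mathbf R$. If $\int g(t)\phi(tr)\,dt=0$ for $|r|\le r_0$, where $r_0>0$, then $\phi$ vanishes near $0$.*

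*Proof.* The even moments of $g$ are positive, so differentiation at $r=0$ shows that $\phi$ vanishes to infinite order there. Let $t_1$ be the largest point of the support of $g$, and put $\phi_1=\phi1_{(0,r_0t_1]}$. Then $\tilde\phi_1$ is entire.

The function $v(r)=\int_0^\infty g(t)\phi_1(tr)\,dt$ has compact support in $(0,\infty)$, and $\tilde v(\zeta)=\tilde g(1-\zeta)\tilde\phi_1(\zeta)$. An entire quotient of two functions of exponential type has exponential type [13, Chapter I], so $\tilde\phi_1$ has exponential type. It is also square integrable on the imaginary axis. By the Paley–Wiener theorem, $y\mapsto\phi_1(e^y)$ has compact support. ∎

*Proof of Theorem 2.* In each case we suppose that the system is a tight frame. Fix a smooth probability density $\chi_0$ with compact support in $B_{1/4}$.

*Step 1: a spectral gap.* Define a positive measure $\mu$ by $\int F\,d\mu=\sum_wc_wTF(w)$. In case (iii), add the corresponding terms for the $\varphi^{(i)}$, which form a finite measure of compact support. We claim that, for some $A'>0$,

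$$\int|\hat f|^2d\mu=A'\int|\hat f|^2d\xi,\qquad f\in C_c^\infty(B_{1/2}).\tag{14}$$

In cases (ii) and (iii) this follows from Lemma 1. In case (i), define $\chi$ by

$$\hat\chi(\xi)=\hat\chi_0(\xi)\prod_{j\ge j_0}\frac{\sin(b|\xi|/(2a^j))}{b|\xi|/(2a^j)}.$$

The $j$th factor is bounded by $1$ and is entire of exponential type $b/(2a^j)$. These types sum to at most $1/4$. Hence $\chi$ is smooth and supported in $B_{1/2}$, with $\int\chi=1$. Moreover, $\hat\chi(2\pi mw/b)=0$ for all $w\in\Lambda$ and all integers $m\ne0$.

The sum $\sum_k|\langle f(\cdot-y),\psi_{w,k}\rangle|^2$ is a smooth $b$-periodic function of $\langle w,y\rangle$. By Plancherel's theorem its mean is $T(|\hat f|^2)(w)/(2\pi b)$, and integration against $\chi(y)$ removes its other Fourier modes. Integrating the tight frame identity for $f(\cdot-y)$ against $\chi(y)$ therefore gives (14).

Applying (14) to the modulations of a fixed $f\ge0$ shows that $\mu$ has uniformly bounded mass on unit balls. It follows that

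$$\sum_{|w|\le r}c_w\le Cr^n,\qquad r\ge1.\tag{15}$$

Now polarize (14) and let one of the two functions run through an approximate identity. We find that the Fourier transform of $V=\mu-A'd\xi$ vanishes on $B_{1/2}$.

*Step 2: the radial part, in cases (i) and (ii).* Let $V^\circ$ be $\sigma_n/2$ times the rotation average of $V$. Apart from a possible atom at the origin in case (ii), it has density $h(|\xi|)$, where

$$h(r)=\sum_{w\ne0}c_w|w|^{-n}G(r/|w|)-A_0,\qquad A_0=\sigma_nA'/2.$$

Admissibility forces the smooth function $g$ to vanish to order at least $n$ at zero. Thus $|t^mG^{(m)}(t)|\le C_m\min(t,1/t)$. With (15), this gives $|h^{(m)}(r)|\le C_mr^{-m}$ for all $m$, and $h(r)+A_0=O(r)$ as $r\to0$.

We claim that $h$ decreases rapidly at infinity. Write $V^\circ=V_0+V_1$, where $V_0$ is a finite measure of compact support and $V_1$ is a smooth function with $|\partial^\alpha V_1(\xi)|\le C_\alpha(1+|\xi|)^{-|\alpha|}$. The kernel $K=4^{-n}\kappa(\cdot/4)$ has spectrum in $B_{1/2}$, so $V^\circ*K=0$. Therefore

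$$V_1=(V_1-V_1*K)-V_0*K.$$

The last term decreases rapidly. So does the first, by Taylor's formula, because $K$ has integral $1$ and all its other moments vanish. This proves the claim.

Below we write $e_j=a^{-jn}\sum_{|w|=a^j}c_w$. This sequence is bounded and vanishes for very negative $j$.

*Step 3: proof of (i).* The formula

$$\tilde h(\zeta)=\int_0^1(h+A_0)r^{\zeta-1}dr-\frac{A_0}\zeta+\int_1^\infty h\,r^{\zeta-1}dr$$

continues $\tilde h$ meromorphically from $\operatorname{Re}\zeta>0$ to $\operatorname{Re}\zeta>-1$. For $-1<\operatorname{Re}\zeta<0$ it equals

$$\int_0^\infty(h+A_0)r^{\zeta-1}dr=\tilde G(\zeta)\sum_je_ja^{j\zeta}.$$

Hence the meromorphic function $\tilde h/\tilde G$ has period $2\pi i/\log a$.

By the spectral gap, all moments of $V^\circ$ vanish. Thus $\tilde h(n+2m)=0$ for all integers $m\ge0$, whereas $\tilde G(n+2m)>0$. Periodicity now gives

$$\tilde h\big(n+2m+2\pi il/\log a\big)=0,\qquad m\ge0,\ l\in\mathbf Z.\tag{16}$$

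On the other hand, for $\operatorname{Re}\zeta\ge1$, the formula for the Fourier transform of $|\xi|^\zeta$ gives

$$\sigma_n\tilde h(n+\zeta)=\frac{2^\zeta\,\Gamma((n+\zeta)/2)}{\pi^{n/2}\,\Gamma(-\zeta/2)}\int_{|z|\ge1/2}\widehat{V^\circ}(z)|z|^{-n-\zeta}dz.$$

To justify this, mollify $V^\circ$, which produces a Schwartz function with the same gap, and pass to the limit. Since $\widehat{V^\circ}$ is bounded, Stirling's formula shows that $F(\zeta)=\tilde h(n+1+\zeta)$ satisfies

$$\log|F(\zeta)|\le C(1+|\zeta|)\log(2+|\zeta|),\qquad\operatorname{Re}\zeta\ge0.$$

If $F\not\equiv0$, Carleman's formula [2, Chapter 1] implies that its zeros $\zeta_i$ in the right half-plane satisfy

$$\sum_{1<|\zeta_i|<R}\Big(\frac1{|\zeta_i|}-\frac{|\zeta_i|}{R^2}\Big)\cos(\arg\zeta_i)=O(\log^2R).$$

But the zeros (16) alone contribute at least a constant times $R$. Hence $F\equiv0$, and so $h\equiv0$. This contradicts $h(0+)=-A_0$.

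*Step 4: proof of (ii).* The nonregular vectors contribute a rapidly decreasing function to $h$, because $G$ has compact support. By Step 2,

$$\sum_je_jG(ra^{-j})-A_0=O(r^{-m})\quad(r\to\infty)\quad\text{for every }m.\tag{17}$$

Average (17) over $r=sa,\dots,sa^J$. Let $J\to\infty$ along a sequence for which $J^{-1}\sum_{j=1}^Je_j$ converges, say to $\bar e$. We obtain

$$\bar e\sum_{l\in\mathbf Z}G(sa^l)=A_0,\qquad s>0.$$

Let $\nu_0$ be the rotation average of $\sum c_w\delta_w$, minus $\bar e\,\omega/(\sigma_n\log a)$. Let $T^*$ denote the adjoint of $T$, acting on measures. The last identity says that $T^*\nu_0=(2/\sigma_n)V^\circ$. Let $\nu_l$ be the image of $\nu_0$ under $w\mapsto a^lw$, and form the finite sum

$$\nu=\sum_lG(a^l)a^{ln}\nu_l.$$

The mass of $\nu$ on the sphere $|w|=a^j$ is

$$a^{jn}\Big(\sum_ie_iG(a^{j-i})-A_0\Big).$$

This equals $-A_0a^{jn}$ for very negative $j$. By (17), it is $O(a^{-jm})$ for every $m$ as $j\to\infty$. The remainder $\nu'$ of $\nu$ is nonnegative, has finite moments, and is carried by countably many spheres whose radii are not powers of $a$. Radius zero is allowed.

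Thus $\hat\nu$ is smooth and radial. Since $T^*$ commutes with dilations, $\widehat{T^*\nu}(z)=\int g(t)\hat\nu(tz)\,dt$ vanishes near the origin. By Lemma 4, $\hat\nu$ vanishes on some ball $B_{r_1}$.

For positive integers $m$ and $J$ consider

$$W_m(r)=\prod_{j=-m}^{J-1}(1-r^2a^{-2j})^2\prod_{j\ge J}\cos^2\Big(\frac{\pi r}{2a^j}\Big).$$

As a function of $w$, with $r=|w|$, the second product is bounded and has spectrum in the closed ball of radius $\pi\sum_{j\ge J}a^{-j}$. The first product is a polynomial. For every sufficiently large $J$, we therefore have $\int W_m(|w|)\,d\nu=0$ for all $m$.

The function $W_m$ is nonnegative, vanishes at $a^j$ for $j\ge-m$, and takes values in $(0,1]$ on $[0,a^{-m})$. Hence, for large $m$,

$$0<\int W_m(|w|)\,d\nu'=A_0\sum_{j<-m}a^{jn}W_m(a^j)\le Ca^{-mn}.$$

By the first inequality, $\nu'$ charges some sphere, of radius $r_*$ say. Increase $J$ so that $a^J>r_*$. Then $W_m(r_*)$ is bounded away from zero: it equals $1$ if $r_*=0$, and otherwise it is positive and tends to infinity with $m$. This contradicts the last inequality.

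*Step 5: proof of (iii).* Let $Y$ be a real spherical harmonic of positive degree, with $\max|Y|=|Y(u_0)|=1$. Define the component $V_Y$ of $V$ by

$$\int F\,dV_Y=\int Y(\xi/|\xi|)\Big(\int F(|\xi|u)Y(u)\,du\Big)dV(\xi).$$

By Schur orthogonality, $V_Y$ is an integral of the images of $V$ under $O(n)$ against a matrix coefficient. So $\widehat{V_Y}$ vanishes on $B_{1/2}$. Up to a finite measure of compact support, $V_Y$ has the bounded density

$$h_Y(|\xi|)\,Y(\xi/|\xi|),\qquad h_Y(r)=\sum_jy_jG(ra^{-j}),$$

where $(y_j)$ is bounded by (15).

The restrictions of the functions $h_Y(a^j\cdot)$ to $[1,a]$ lie in one finite-dimensional space of smooth functions. There is therefore a compact interval $I\subset(1,a)$ such that, for all $j$,

$$\|h_Y(a^j\cdot)\|_{C^1[1,a]}\le CM_j,\qquad M_j=\max_{r\in I}|h_Y(a^jr)|.$$

Let the maximum be attained at $r_j$. For a small fixed $\vartheta>0$ and all large $j$, the density of $V_Y$ does not change sign, and has modulus at least $M_j/2$, on the ball with center $\xi_j=a^jr_ju_0$ and radius $\vartheta a^j$.

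Let $K_j$ be the probability density proportional to $|\hat\chi_0(\xi/m)|^{2m}$, where $m=\lceil a^j\rceil$. Its spectrum lies in $B_{1/2}$. We have $\int|\hat\chi_0|^{2m}\ge cm^{-n/2}$, and $|\hat\chi_0|$ is bounded away from $1$ outside any neighborhood of zero. So both the mass and the supremum of $K_j$ outside $B_{\vartheta a^j}$ are $O(e^{-ca^j})$. The equation $(V_Y*K_j)(\xi_j)=0$ now gives $M_j=O(e^{-ca^j})$.

Thus $V_Y$ decays exponentially, and $\widehat{V_Y}$ is real analytic. Since it vanishes on a ball, $V_Y=0$. This holds for every $Y$, so $\mu$ is rotation invariant. But $\mu$ is carried by countably many lines through the origin, so it must be concentrated at the origin. This contradicts (14). ∎
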